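# A Sampled Newton Method of Dimension-Free Order for Semialgebraic Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inclusions $0\in f(x)+F(x)$ in $\mathbb R^n$, where $F$ is set-valued and $f$ is Lipschitz and semialgebraic. Suppose that the graph of each component of $f$ is covered by finitely many algebraic hypersurfaces of degree at most $d\ge2$. We prove that $f$ is approximated by its directional derivative with a remainder of order $d/(d-1)$, in every dimension. This order is optimal. At a solution where all Clarke linearizations are strongly regular, Newton's method, linearized at a random point near the current iterate, converges locally and almost surely with order at least $d/(d-1)$. For semianalytic functions the corresponding order is $1+1/m$, where $m$ is a multiplicity. Finally, under a global contraction assumption that covers strongly monotone problems, a safeguarded version reaches relative accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ expected iterations. The constants in this bound are explicit and depend only on the dimension, the degrees and the contraction factor.

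## 1 Introduction

This paper concerns the speed at which one can solve a variational inclusion

$$0\in f(x)+F(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and $F:\mathbb R^n\rightrightarrows\mathbb R^n$. The model goes back to Robinson [12] and includes equations, complementarity problems and variational inequalities.

For subanalytic $f$, Cabuzel and Piétrus [6, 7] studied the iteration

$$0\in f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1}),\qquad A_k\in\partial^\circ f(x_k), \tag{2}$$

where $\partial^\circ f$ is the Clarke Jacobian. They obtained the order $1+\gamma$, where $\gamma>0$ comes from the inequality of Bolte, Daniilidis and Lewis [4]:

$$\|f(z)-f(\bar x)-A(z-\bar x)\|\le C\|z-\bar x\|^{1+\gamma},\qquad A\in\partial^\circ f(z),\quad z\text{ near }\bar x. \tag{3}$$

In [7, Remark 4], this inequality is traced back to a second estimate, for the directional derivative:

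$$\|f(\bar x+h)-f(\bar x)-f'(\bar x;h)\|=O(\|h\|^{1+\beta}). \tag{4}$$

No value is given there for either exponent. For special functions, such as the projection onto the semidefinite cone, one has $\gamma=1$ [14]. For general semialgebraic functions of degree $d$, the available tool is the Łojasiewicz inequality. Basu and Mohammad-Nezhad [2] bound its exponent by $(8d)^{2(n+7)}$. They also observe that the exponent can reach $d^n$, and that the multiplicative constant cannot be bounded in terms of $n$ and $d$. Orders of convergence derived from this inequality approach $1$ at least exponentially fast as $n$ grows.

We ask the following question, which to our knowledge has not been considered.

*Does the exponent $\beta$ in (4) deteriorate with the dimension? If it does not, can a Newton-type method attain the order $1+\beta$?*

We show that one can always take $\beta=1/(d-1)$, and that a method using one Jacobian per iteration attains the corresponding order at regular solutions. This cannot be obtained by improving (3), since in degree $6$ one may already have $\gamma\le2^{1-n}$ (Example 4).

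Section 2 collects the tools. Section 3 contains the main estimate: around any point, a Lipschitz semialgebraic function is nearly positively homogeneous at all scales except those close to a bounded number of radii. Neither the bound on the number of radii nor the constants involve the dimension or the coefficients. The radii are read from a Newton polygon, as in Ostrowski's work on zeros of polynomials [9].

Section 4 treats the local method. Its stability argument is the usual one for semismooth generalized equations [8], and the idea of evaluating derivatives at random nearby points is borrowed from gradient sampling [5].

Section 5 addresses the possibility, raised in the conclusion of [7], of going beyond local convergence. Semilocal theorems such as [11, 13] rest on quantitative hypotheses that must be checked for each problem. Under a contraction assumption, we obtain a doubly logarithmic iteration bound from any starting point, with no smoothness or semismoothness constant in the bound. The safeguard by a fixed point step is standard; see for instance [15].

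## 2 Preliminary Results

The space $\mathbb R^n$ carries the Euclidean norm, $B_r(x)$ is a closed ball, and $\operatorname{mean}_B$ is the Lebesgue average over $B$. Given a base point $\bar x$ and a Lipschitz function $\varphi$ on $B_R(\bar x)$, we put

$$\varphi_t(u)=\frac{\varphi(\bar x+tu)-\varphi(\bar x)}{t}\qquad(\|u\|\le1,\ 0<t\le R).$$

The supremum norm on the unit ball is written $\|\cdot\|_\infty$. At points of differentiability, hence almost everywhere, the linearization error is

$$\psi_\varphi(z)=\varphi(\bar x)-\varphi(z)-\nabla\varphi(z)(\bar x-z).$$

The two objects are related by

$$\psi_\varphi(\bar x+\tau u)=\tau^2\,\partial_\tau\varphi_\tau(u). \tag{5}$$

### 2.1 Semialgebraic and Subanalytic Functions

We refer to [3, 7] for the definitions of semialgebraic, semianalytic and subanalytic functions. Throughout, $d\ge2$ is an integer.

**Definition 1.** *A real-valued semialgebraic function is of type $(d,D)$ if its graph lies in the union of the zero sets of nonconstant polynomials $P_1,\dots,P_N$ on $\mathbb R^{n+1}$ with*

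$$\deg P_j\le d,\qquad \sum_j\deg P_j\le D.$$

*We then say that it has piecewise degree at most $d$.*

Every semialgebraic function has a type, and $N\le D$. The type is preserved by translating the variable, adding an affine function, or multiplying by a nonzero constant.

*Example 1.* The Fischer–Burmeister function $a+b-\sqrt{a^2+b^2}$ is of type $(2,2)$. A maximum of $N$ polynomials of degree at most $d$ is of type $(d,Nd)$.

**Proposition 1** ([4]; see [7, Proposition 3]). *If $f$ is Lipschitz and subanalytic near $\bar x$, then (3) holds for some $C,\gamma>0$.*

The next lemma bounds a variation by counting preimages, a common device in tame geometry [16].

**Lemma 1.** *Let $\varphi:B_R(\bar x)\to\mathbb R$ be Lipschitz. Assume that it is of type $(d,D)$, or that $R<\infty$ and its graph is subanalytic. Then there is $\nu$ such that, for almost every unit vector $u$ and all $0<s<t\le R$,*

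$$\int_s^t|\partial_\tau\varphi_\tau(u)|\,d\tau\le\nu\max_{\tau,\tau'\in[s,t]}|\varphi_\tau(u)-\varphi_{\tau'}(u)|.$$

*In the first case one can take $\nu=D$.*

*Proof.* Assume $\bar x=0$ and $\varphi(0)=0$. By Banach's indicatrix formula, the left-hand side is the integral over $c\in\mathbb R$ of the number of solutions $\tau\in[s,t]$ of $\varphi(\tau u)=c\tau$. It suffices to bound this number by $\nu$ for almost all $(u,c)$.

In the first case, the leading homogeneous parts of the $P_j$ are nonzero at almost every $(u,c)$. Then $\prod_jP_j(\tau u,\tau c)$ is a nonzero polynomial in $\tau$ of degree at most $D$, and it vanishes at every solution.

In the second case, the triples $(u,c,\tau)$ with $\|u\|=1$, $0<\tau\le R$ and $\varphi(\tau u)=c\tau$ form a bounded subanalytic set. Its fibers over $(u,c)$ therefore have a uniformly bounded number $\nu$ of connected components [3, Theorem 3.14]. For fixed $u$, only countably many fibers contain a nontrivial interval, and the others have at most $\nu$ points. ∎

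### 2.2 Sublevel Sets of Polynomials

We use Pólya's inequality [10]: if $p$ is a real polynomial in one variable, of degree $m\ge1$ and with leading coefficient $a$, then

$$\operatorname{meas}\{\xi\in\mathbb R:\ |p(\xi)|\le|a|\eta^m\}\le4\eta\qquad(\eta\ge0). \tag{6}$$

On $\mathbb R^n\times\mathbb R$ we take the norm $\|(v,y)\|=\max\{\|v\|,|y|\}$. For a homogeneous polynomial $H$, let $\|H\|$ be the maximum of $|H|$ on the unit ball of this norm. The following is a rough polynomial analogue of Bang's plank theorem [1].

**Lemma 2.** *Let $H_1,\dots,H_N$ be nonzero homogeneous polynomials of degrees $m_j\ge1$. If the sets*

$$S_j(\eta)=\{w:\ |H_j(w)|\le\eta^{m_j}\|H_j\|\}$$

*cover a ball of radius $r>0$, then $r\le2N^2\eta$.*

*Proof.* Let $w_0$ be the center of the ball. Choose $w_j$ with $\|w_j\|\le1$ and $|H_j(w_j)|=\|H_j\|$. For $\xi\in[-r/N,r/N]^N$, the point $w(\xi)=w_0+\sum_j\xi_jw_j$ belongs to the ball.

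As a function of $\xi_j$ alone, $H_j(w(\xi))$ has degree $m_j$ and leading coefficient $H_j(w_j)$. By (6) and Fubini's theorem, the condition $w(\xi)\in S_j(\eta)$ holds on a fraction at most $2N\eta/r$ of the cube. These $N$ subsets cover the cube, so $1\le2N^2\eta/r$. ∎

### 2.3 Strongly Regular Linearizations

For a solution $x^*$ of (1) and a matrix $A$, put

$$G_A(x)=f(x^*)+A(x-x^*)+F(x).$$

**Definition 2** ([12]). *The map $G_A$ is strongly regular if there are $a,b,L>0$ such that, for $\|v\|\le b$, the inclusion $v\in G_A(x)$ has exactly one solution $s(v)$ in $B_a(x^*)$, and $s$ is $L$-Lipschitz.*

The following uniform version is standard (compare [8]).

**Lemma 3.** *Assume that $G_A$ is strongly regular for every $A\in\partial^\circ f(x^*)$. Then there are $a,b,\kappa>0$ with the following property. If $\operatorname{dist}(A,\partial^\circ f(x^*))\le b$ and $\|v\|\le b$, then $v\in G_A(x)$ has exactly one solution in $B_a(x^*)$, and it satisfies $\|x-x^*\|\le\kappa\|v\|$.*

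*Proof.* Fix $A_0\in\partial^\circ f(x^*)$, with data $a_0,b_0,L_0,s$. Suppose that

$$\|A-A_0\|<\min\{1/(2L_0),\,b_0/(2a_0)\},\qquad \|v\|\le b_0/2.$$

The solutions in $B_{a_0}(x^*)$ are the fixed points of $x\mapsto s(v-(A-A_0)(x-x^*))$, which is a $\frac12$-contraction of that ball. Since $s(0)=x^*$, the unique fixed point satisfies $\|x-x^*\|\le2L_0\|v\|$.

Cover the compact set $\partial^\circ f(x^*)$ by finitely many of these open balls of matrices. Take $a=\min a_0$, $\kappa=\max2L_0$, and a sufficiently small $b\le a/\kappa$. ∎

## 3 First Order Expansions

### 3.1 An Estimate at All Scales

**Theorem 1.** *Let $\varphi:B_R(\bar x)\to\mathbb R$ be $K$-Lipschitz and of type $(d,D)$, with $N$ polynomials, where $K>0$ and $0<R\le\infty$. There is a set $\mathcal R\subset(0,\infty)$ of at most $D-1$ radii with the following property. If $(r_-,r_+)$ is a connected component of $(0,\infty)\setminus\mathcal R$, then for $r_-<s\le t<r_+$ and $t\le R$,*

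$$\|\varphi_s-\varphi_t\|_\infty\le15KN^2\left[\Big(\frac{r_-}{s}\Big)^{1/d}+\Big(\frac{t}{r_+}\Big)^{1/(d-1)}\right]. \tag{7}$$

The idea is that a moving Lipschitz graph sweeps out a ball whose radius is comparable to its displacement. We isolate this step first.

**Proposition 2.** *Let $\varphi$ be $1$-Lipschitz on $B_t(\bar x)$ and let $0<s\le t$. Suppose that the graphs of all $\varphi_\tau$, $\tau\in[s,t]$, lie in $S_1(\eta)\cup\dots\cup S_N(\eta)$, with the notation of Lemma 2. Then $\|\varphi_s-\varphi_t\|_\infty\le12N^2\eta$.*

*Proof.* Each $\varphi_\tau$ is $1$-Lipschitz and vanishes at $0$. Write $\|\varphi_s-\varphi_t\|_\infty=6r$, so that $r\le1/3$, and assume $r>0$. Let the norm be attained at $u$, and put $y_0=\frac12(\varphi_s(u)+\varphi_t(u))$.

Take $(v,y)$ in the ball of radius $r$ centered at $((1-r)u,y_0)$. Then $\|v\|\le1$, $\|v-u\|\le2r$ and $|y-y_0|\le r$. At $u$ the two functions take the values $y_0\pm3r$. Hence one of $\varphi_s(v),\varphi_t(v)$ is at most $y_0-r$, and the other is at least $y_0+r$.

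By continuity in $\tau$, we have $y=\varphi_\tau(v)$ for some $\tau\in[s,t]$. The ball is thus covered by the sets $S_j(\eta)$, and Lemma 2 gives $r\le2N^2\eta$. ∎

*Proof of Theorem 1.* We may assume $\bar x=0$, $\varphi(0)=0$ and $K=1$.

Let $P$ be one of the $N$ polynomials. Decompose it into homogeneous parts, $P=\sum_kP^{(k)}$, and put $c_k=\|P^{(k)}\|$. As a function of $\log\tau$, the quantity $\log\max_kc_k\tau^k$ is convex and piecewise affine, with slopes in $\{k:c_k\ne0\}$. It has at most $\deg P$ breakpoints, and at most $\deg P-1$ if $P(0)=0$.

Let $\mathcal R$ consist of the values of $\tau$ at the breakpoints of all $N$ polynomials. At least one polynomial vanishes at $0$, so $\mathcal R$ has at most $D-1$ elements.

Fix $r_-<s\le t<r_+$, and put $\alpha=r_-/s$ and $\alpha'=t/r_+$. If either number exceeds $1/5$, the right-hand side of (7) is at least $3$, while the left-hand side is at most $2$. We therefore assume $\alpha,\alpha'\le1/5$.

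For each $P$, a single index $m$ maximizes $c_k\tau^k$ throughout $(r_-,r_+)$. Letting $\tau$ tend to the endpoints gives

$$c_k\le c_m\,r_-^{\,m-k}\quad(k<m),\qquad c_k\le c_m\,r_+^{\,m-k}\quad(k>m).$$

These inequalities remain valid when $r_-=0$ or $r_+=\infty$.

Let $w$ lie on the graph of $\varphi_\tau$, where $\tau\in[s,t]$. Then $\|w\|\le1$, and $P(\tau w)=0$ for one of the polynomials. Dividing this equation by $\tau^m$, we obtain

$$|P^{(m)}(w)|\le c_m\Big(\sum_{k<m}\alpha^{m-k}+\sum_{m<k\le d}(\alpha')^{k-m}\Big)\le\tfrac54\,c_m\big(\alpha+\alpha'\mathbf 1_{m<d}\big). \tag{8}$$

The last quantity is at most $c_m/2$, which excludes $m=0$. For $1\le m\le d$ we have

$$\Big(\tfrac54\big(\alpha+\alpha'\mathbf 1_{m<d}\big)\Big)^{1/m}\le\tfrac54\Big(\alpha^{1/d}+(\alpha')^{1/(d-1)}\Big)=:\eta.$$

Thus $|P^{(m)}(w)|\le\eta^m\|P^{(m)}\|$. Proposition 2, applied to the dominant parts $P^{(m)}$ of positive degree, gives (7). ∎

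**Theorem 2.** *Let $\varphi$ be real-valued and Lipschitz near $\bar x\in\mathbb R^n$.*

(a) *If $\varphi$ has piecewise degree at most $d$, it satisfies (4) with $\beta=1/(d-1)$.*

(b) *Suppose that, near $(\bar x,\varphi(\bar x))$, its graph lies in the union of the zero sets of finitely many real analytic functions, each vanishing to order at most $m\ge1$ at that point. Then $\varphi$ satisfies (4) with $\beta=1/m$.*

*Proof.* In case (a), apply Theorem 1 to the component with $r_-=0$. This gives

$$\|\varphi_s-\varphi_t\|_\infty\le Ct^\beta\qquad\text{for small }t\text{ and all }0<s\le t. \tag{9}$$

In case (b), normalize as in the preceding proof and discard the analytic functions that are nonzero at $0$. Each remaining one has the form $H_j(w)+O(\|w\|^{m_j+1})$, where $H_j\ne0$ is homogeneous of degree $m_j\in[1,m]$. For small $t$ and $\tau\le t$, every point $w$ of the graph of $\varphi_\tau$ satisfies $|H_j(w)|\le C't$ for some $j$. Proposition 2, with $\eta=O(t^{1/m})$, again gives (9).

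By (9), $\varphi_s$ converges uniformly as $s\to0$. Its limit is $\varphi'(\bar x;\cdot)$, and (4) follows on taking $t=\|h\|$. ∎

*Remark 1.* Every Lipschitz semianalytic function satisfies the hypothesis of (b) for some $m$, because its graph has empty interior.

For Lipschitz maps, property (4) with a fixed $\beta$ is also preserved by composition: substitute one expansion into the other, and use that directional derivatives are Lipschitz. Hence a map assembled from any finite number of Lipschitz functions of piecewise degree at most $d$ still satisfies (4) with $\beta=1/(d-1)$.

*Example 2.* Both exponents in (7), and the number of radii, are optimal already for $n=1$ and $\bar x=0$.

1. The function $|x|^{d/(d-1)}$ satisfies $y^{d-1}=\pm x^d$, and its best exponent in (4) is $1/(d-1)$. With $m=d-1$, it also shows that Theorem 2(b) is sharp.
2. The function $(1+|x|)^{1-1/d}$ satisfies $y^d=(1\pm x)^{d-1}$, and $\varphi_t(1)\sim t^{-1/d}$ as $t\to\infty$.
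3. Take a continuous piecewise affine function with slopes alternating between $1$ and $-1$, and kinks at $Q,Q^2,\dots,Q^{D-1}$. As $Q\to\infty$, we have $|\varphi_{Q^i}(1)-\varphi_{2Q^i}(1)|\to1$. So (7) requires a radius within a bounded factor of each kink, and for large $Q$ these radii are distinct.

### 3.2 The Linearization Error in the Mean

For a finite set $\mathcal R\subset(0,\infty)$, define

$$\omega(t)=\max_{r\in\mathcal R}\big(\min\{r/t,\,t/r\}\big)^{1/d}, \tag{10}$$

with $\omega=0$ if $\mathcal R$ is empty.

**Proposition 3.** (a) *If $f$ is Lipschitz and subanalytic near $\bar x$ and satisfies (4), then, as $t\to0$,*

$$\operatorname{mean}_{B_t(\bar x)}\|\psi_f\|=O(t^{1+\beta}).$$

(b) *In the setting of Theorem 1, for all $t\le R$,*

$$\operatorname{mean}_{B_t(\bar x)}|\psi_\varphi|\le60\,nKD^3\,t\,\omega(t).$$

*Proof.* For a scalar function $\varphi$, let $\operatorname{osc}(t)$ be the maximum of $\|\varphi_\tau-\varphi_{\tau'}\|_\infty$ over $\tau,\tau'\in[t/2,t]$. Use polar coordinates and (5), and apply Lemma 1 on each interval $[2^{-k-1}t,2^{-k}t]$. With $du$ the uniform probability on the unit sphere, this gives

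$$\operatorname{mean}_{B_t(\bar x)}|\psi_\varphi|=\frac n{t^n}\int\!\!\int_0^t\tau^{n+1}|\partial_\tau\varphi_\tau(u)|\,d\tau\,du\le n\nu t\sum_{k\ge0}4^{-k}\operatorname{osc}(2^{-k}t). \tag{11}$$

Under (4), each component of $f$ has $\operatorname{osc}(t)=O(t^\beta)$. This proves (a).

For (b), we claim that $\operatorname{osc}(t)\le37KN^2\omega(t)$. If $[t/2,t]$ does not meet $\mathcal R$, the bracket in (7) is at most $(1+\sqrt2)\,\omega(t)$ for any two scales in this interval. Otherwise $\omega(t)\ge1/\sqrt2$, while $\operatorname{osc}(t)\le2K$. The claim holds in both cases.

Moreover, $\omega(2^{-k}t)\le2^{k/2}\omega(t)$. Insert these bounds in (11), with $\nu=D$ and $N\le D$, and use $37/(1-\sqrt2/4)<60$. ∎

## 4 A Sampled Newton-Type Method

### 4.1 Description of the Method and Assumptions

Let $x^*$ solve (1). From now on the base point is $\bar x=x^*$. We assume:

- $(\mathcal H1)$ $f$ is Lipschitz and subanalytic near $x^*$, and satisfies (4) at $x^*$ with an exponent $\beta>0$.
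- $(\mathcal H2)$ $F$ has closed graph, and $G_A$ is strongly regular for every $A\in\partial^\circ f(x^*)$.

Compared with the pseudo-Lipschitz assumption of [7], $(\mathcal H2)$ adds local uniqueness but imposes no smallness condition on the moduli. The map $F$ need not be subanalytic.

Define the residual

$$\rho(x)=\operatorname{dist}\big((x,-f(x)),\operatorname{graph}F\big).$$

For an equation, $\rho(x)=\|f(x)\|$. If $\rho(x_k)=0$, put $x_{k+1}=x_k$. Otherwise draw $z_k$ uniformly from $B_{\rho(x_k)}(x_k)$, and let $x_{k+1}$ be the solution nearest to $z_k$ of

$$0\in f(z_k)+\nabla f(z_k)(x-z_k)+F(x). \tag{12}$$

The Jacobian exists almost surely. The method uses neither $\beta$ nor any degree.

### 4.2 Convergence Results

**Theorem 3.** *Assume $(\mathcal H1)$ and $(\mathcal H2)$. There are $\delta,C>0$ such that, for every $x_0\in B_\delta(x^*)$, the sequence is almost surely well defined, and the errors $e_k=\|x_k-x^*\|$ satisfy*

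$$e_{k+1}\le\tfrac12e_k,\qquad\mathbb E[e_{k+1}\mid x_0,\dots,x_k]\le Ce_k^{1+\beta}. \tag{13}$$

*Almost surely, either the sequence reaches $x^*$ or*

$$\liminf_{k\to\infty}\frac{\log e_{k+1}}{\log e_k}\ge1+\beta.$$

*In particular, in every dimension, the order is at least $d/(d-1)$ if the components of $f$ have piecewise degree at most $d$. It is at least $1+1/m$ if they satisfy the hypothesis of Theorem 2(b) at $x^*$.*

We first compare the sampling radius with the error. Let $a,b,\kappa$ be given by Lemma 3, and let $K$ be a Lipschitz constant of $f$ near $x^*$.

**Proposition 4.** *Under the assumptions of Theorem 3, there is $c>0$ such that, for $x$ near $x^*$,*

$$c\|x-x^*\|\le\rho(x)\le(1+K)\|x-x^*\|.$$

*Proof.* The upper bound holds because $(x^*,-f(x^*))\in\operatorname{graph}F$.

Let $(x',w)$ be a point of the graph nearest to $(x,-f(x))$, and choose $A\in\partial^\circ f(x')$. Then

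$$v:=f(x^*)+A(x'-x^*)+w\in G_A(x').$$

For $x$ near $x^*$, the point $x'$ is also near $x^*$, and Proposition 1 gives

$$\|v\|\le\|f(x')+w\|+\frac{\|x'-x^*\|}{2\kappa}\le(1+K)\rho(x)+\frac{\|x'-x^*\|}{2\kappa}.$$

By upper semicontinuity of $\partial^\circ f$, Lemma 3 applies and yields $\|x'-x^*\|\le\kappa\|v\|$. Therefore $\|x'-x^*\|\le2\kappa(1+K)\rho(x)$. Since $\|x-x'\|\le\rho(x)$, the lower bound follows. ∎

*Proof of Theorem 3.* Suppose $0<e_k\le\delta$, and put $t=(2+K)e_k$. By Proposition 4, the sampling ball lies in $B_t(x^*)$ and has radius at least $ce_k$.

With $A=\nabla f(z_k)$, inclusion (12) is equivalent to $\psi_f(z_k)\in G_A(x)$. For small $\delta$, Lemma 3 gives a unique solution $x$ in $B_a(x^*)$. By Proposition 1,

$$\|x-x^*\|\le\kappa\|\psi_f(z_k)\|\le\tfrac12e_k.$$

Any other solution lies outside $B_a(x^*)$. For small $\delta$ the point $x$ is thus the solution nearest to $z_k$, and $x_{k+1}=x$. By induction, the sequence is well defined and the first inequality in (13) holds.

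Comparing the volumes of the two balls and using Proposition 3(a), we get

$$\mathbb E[e_{k+1}\mid x_0,\dots,x_k]\le\kappa\Big(\frac{2+K}{c}\Big)^n\operatorname{mean}_{B_t(x^*)}\|\psi_f\|\le Ce_k^{1+\beta}.$$

By Markov's inequality, the event $e_{k+1}>k^2e_k^{1+\beta}$ has probability at most $C/k^2$. By the Borel–Cantelli lemma, it occurs only finitely often, almost surely. If no $e_k$ vanishes, then $e_k\le2^{-k}\delta$ gives $\log k=o(|\log e_k|)$, and the statement on the order follows. The last assertions follow from Theorem 2. ∎

*Remark 2.* One may replace the affine function in (12) by its average over the sampling ball. This is a ball version of the integral divided difference recalled in [7]. The averaged Jacobian stays close to the convex set $\partial^\circ f(x^*)$, so the same proof gives the deterministic bound $e_{k+1}\le Ce_k^{1+\beta}$. The price is an integral at each iteration.

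### 4.3 Two Examples

In both examples $F\equiv\{0\}$, $x^*=0$, and $\mathbf e$ is the first basis vector.

*Example 3 (the order of the method is exact).* Let $p=d/(d-1)$ and $f(x)=x+|\langle x,\mathbf e\rangle|^p\,\mathbf e$. Then

$$\psi_f(z)=(p-1)|\langle z,\mathbf e\rangle|^p\,\mathbf e,$$

so $e_{k+1}$ is comparable to $|\langle z_k,\mathbf e\rangle|^p$. The conditional density of $\langle z_k,\mathbf e\rangle$ is $O(1/e_k)$. Almost surely, therefore, no $e_k$ vanishes when $x_0\neq0$, and $|\langle z_k,\mathbf e\rangle|\ge e_k/k^2$ for all large $k$. Hence $\log e_{k+1}/\log e_k\to p$.

*Example 4 (the pointwise estimate depends on the dimension).* The construction uses a chain of binomial equations, as do the usual examples of large Łojasiewicz exponents [2]. Let $n\ge2$, and write $x=(t,v_1,\dots,v_{n-1})$. Put

$$w_i=1+2^{i-n}\ \ (i\text{ odd}),\qquad w_i=2-2^{i-n}\ \ (i\text{ even}).$$

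For $i<n-1$, the number $k_i=2w_i+w_{i+1}$ equals $4$ or $5$, and $2w_{n-1}=3$. Define

$$M_i=\frac{v_i^2v_{i+1}}{t^{k_i}}\quad(i<n-1),\qquad M_{n-1}=\frac{v_{n-1}^2}{t^3}.$$

All $M_i$ equal $1$ on the curve $\xi(t)=(t,t^{w_1},\dots,t^{w_{n-1}})$. Consider the open set

$$U=\{0<t<\tfrac12,\ v_i>0,\ |M_i-1|<t\ \text{ for all }i\}.$$

Descending induction on $i$ shows that $v_i$ is comparable to $t^{w_i}$ on $U$. Consequently $v_1=O(t)$ and $\nabla\log M_i=O(t^{-2})$ there.

With $c_i=-(-2)^{-i}$, we have

$$\sum_ic_i\log M_i=\log v_1-w_1\log t.$$

Indeed, the terms in $\log v_i$ cancel for $i\ge2$, and the sum vanishes on the curve. Now put

$$\ell=v_1\sum_ic_i(M_i-1),\qquad q=t^2\min_i\big(t-|M_i-1|\big).$$

Then

$$\nabla\ell=\nabla v_1-w_1\frac{v_1}{t}\nabla t+\sum_ic_i(M_i-1)\big(\nabla v_1+v_1\nabla\log M_i\big). \tag{14}$$

Thus $\ell$ and $q$ are locally Lipschitz on $U$, with a uniform constant. Also, $q$ tends to $0$ at every boundary point of $U$ with $t<\frac12$.

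Define $\varphi=\max\{-q,\min\{\ell,q\}\}$ on $U$, and $\varphi=0$ elsewhere. This function is continuous on the half-space $t<\frac12$, and integration along segments shows that it is Lipschitz there. Its graph is covered by the polynomial equations

$$y=0,\qquad t^5(y-\ell)=0,\qquad t^3\big(y\pm t^2(t\pm(M_i-1))\big)=0,$$

all of degree at most $6$.

Near $\xi(t)$ we have $\varphi=\ell$, and $\ell(\xi(t))=0$. By (14),

$$\psi_\varphi(\xi(t))=-2^{1-n}\,t^{1+2^{1-n}},\qquad\text{while }\|\xi(t)\|\sim t.$$

Let $f(x)=x+c\,\varphi(x)\mathbf e$, with $c>0$ so small that $c\varphi$ is $\frac12$-Lipschitz. Then $(\mathcal H2)$ holds. One step of (2) from $\xi(t)$ produces an error comparable to $t^{1+2^{1-n}}$. Hence neither (3) nor a uniform estimate $e_{k+1}\le Ce_k^{1+\gamma}$ for (2) can hold with $\gamma>2^{1-n}$. On the same problem, the sampled method has order at least $6/5$, for every $n$.

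## 5 A Global Iteration Bound

### 5.1 Description of the Method and Assumptions

The constant in (3) need not be locally bounded in the base point. For $f=|\cdot|$, $\bar x>0$ and $z=-\bar x$, it must be at least $(2\bar x)^{-\gamma}$. Local estimates therefore give no uniform iteration bound when the solution may lie close to a kink. Theorem 1 does give one.

We assume:

- $(\mathcal H3)$ There are a matrix $A_0$ and numbers $L>0$, $\theta\in(0,1)$ such that $(A_0+F)^{-1}$ is single-valued and $L$-Lipschitz on all of $\mathbb R^n$, and $f-A_0$ is $(\theta/L)$-Lipschitz on $\mathbb R^n$.
- $(\mathcal H4)$ We have $f(x)=A_1x+\sum_{l=1}^pg_l(x)\,b_l$, where $A_1$ is a matrix, the $b_l$ are unit vectors, and each $g_l:\mathbb R^n\to\mathbb R$ is $K_l$-Lipschitz, $K_l>0$, and of type $(d,D_l)$.

Put $D=\sum_lD_l$, $K=\sum_lK_l$ and $\lambda=1/(1-\theta)$.

*Remark 3.* If $f$ is semialgebraic and $(\mathcal H3)$ holds, the components of $f-A_0$ always provide a decomposition $(\mathcal H4)$ with $LK\le n$.

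*Remark 4.* Assumption $(\mathcal H3)$ holds if $F$ is maximal monotone and $f$ is $\mu$-strongly monotone and $K_0$-Lipschitz. Take $A_0=(K_0^2/\mu)I$ and $L=\mu/K_0^2$. Expanding the square shows that $L(f-A_0)$ has Lipschitz constant at most $\sqrt{1-\mu^2/K_0^2}$. One can therefore take $\lambda=2(K_0/\mu)^2$.

The map $T=(A_0+F)^{-1}\circ(A_0-f)$ is a $\theta$-contraction, and its fixed point $x^*$ is the unique solution of (1). The residual $\sigma(x)=\|x-Tx\|$ satisfies

$$\lambda^{-1}\|x-x^*\|\le\sigma(x)\le2\|x-x^*\|,\qquad\sigma(Tx)\le\theta\,\sigma(x). \tag{15}$$

Given $x_k\ne x^*$, one iteration consists of three steps.

1. Draw $z_k$ uniformly from the ball of center $x_k$ and radius $n\lambda\sigma(x_k)$.
2. Compute the solution $y_k$ of (12).
3. Let $x_{k+1}$ be whichever of $y_k$ and $Tx_k$ has the smaller residual $\sigma$.

### 5.2 Convergence Analysis

**Theorem 4.** *Assume $(\mathcal H3)$ and $(\mathcal H4)$, and put*

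$$M=1440\,n^2\lambda^2D^3\max\{1,LK\}.$$

*For any $x_0\in\mathbb R^n$ and $0<\varepsilon\le1/3$, let $k_\varepsilon$ be the first index with $\sigma(x_k)\le\varepsilon\,\sigma(x_0)$. The method is almost surely well defined, and*

$$\mathbb E\,k_\varepsilon\le10\,dD\left(\lambda\log M+\log_2\log\frac1\varepsilon\right). \tag{16}$$

By Remark 3, this gives a bound that depends only on $n$, on $\theta$ and on the types of the components of $f$. It involves neither the coefficients of the polynomials nor the position of $x^*$ relative to the kinks.

Apply Theorem 1 to each $g_l$ at $x^*$, and let $\mathcal R$ be the union of the resulting sets. It has fewer than $D$ elements. Define $\omega$ by (10), and put $t_k=(n+1)\lambda\sigma(x_k)$. We begin with a single iteration.

**Proposition 5.** *Under the assumptions of Theorem 4, the point $y_k$ exists and is unique, almost surely. Conditionally on the past, with probability at least $1/2$,*

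$$\sigma(y_k)\le M\,\omega(t_k)\,\sigma(x_k). \tag{17}$$

*Proof.* Let $A=\nabla f(z_k)$, so that $\|A-A_0\|\le\theta/L$. The solutions of (12) are the fixed points of the $\theta$-contraction

$$y\mapsto(A_0+F)^{-1}\big(A_0y-f(z_k)-A(y-z_k)\big).$$

At $y=x^*$, the argument equals $A_0x^*-f(x^*)+\psi_f(z_k)$. The contraction therefore moves $x^*$ by at most $L\|\psi_f(z_k)\|$, and

$$\|y_k-x^*\|\le\lambda L\|\psi_f(z_k)\|.$$

By (15), the sampling ball lies in $B_{t_k}(x^*)$. The ratio of their volumes is $(1+1/n)^n<3$. Since $\psi_f=\sum_l\psi_{g_l}b_l$, Proposition 3(b) bounds the conditional expectation of $\sigma(y_k)$ by

$$2\lambda L\cdot3\cdot60\,nKD^3\,t_k\,\omega(t_k)\le\tfrac12M\,\omega(t_k)\,\sigma(x_k).$$

Markov's inequality gives the result. If $\omega(t_k)=0$, the same bound shows that $y_k=x^*$ almost surely. ∎

*Proof of Theorem 4.* We may assume $x_0\ne x^*$. If $\mathcal R$ is empty, one iteration suffices, so we also assume $\mathcal R\ne\emptyset$. Put

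$$\ell_k=\log(1/t_k),\qquad\mathcal L=\{\log(1/r):r\in\mathcal R\},\qquad h_k=\operatorname{dist}(\ell_k,\mathcal L),$$

with $\ell_k=+\infty$ if $x_k=x^*$. Then $\omega(t_k)=\exp(-h_k/d)$. Let $E=\log(1/\varepsilon)\ge1$ and $h=2d\log M$. The index $k_\varepsilon$ is the first one with $\ell_k\ge\ell_0+E$.

By (15), every iteration satisfies

$$\ell_{k+1}-\ell_k\ge\log(1/\theta)\ge1/\lambda. \tag{18}$$

Call an iteration *successful* if (17) holds. A successful iteration with $h_k\ge h$ satisfies

$$\ell_{k+1}-\ell_k\ge\frac{h_k}{d}-\log M\ge\frac{h_k}{2d}. \tag{19}$$

We count the successful iterations with $k<k_\varepsilon$.

First suppose $h_k<h$. Then $\ell_k$ lies in one of at most $D$ intervals of length $2h$. By (18), this happens at most $D(2h\lambda+1)$ times.

Next suppose $2^ih\le h_k<2^{i+1}h$ for an integer $i\ge0$. Then $\ell_k$ lies in one of at most $2D$ intervals of length $2^ih$. By (19), such a successful iteration advances by at least $2^ih/(2d)=2^i\log M$. Since $(\ell_k)$ is increasing, there are at most $2D(2d+1)$ of them for each $i$.

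If $2^i\log M\ge E$, such an iteration is the last one. Because $\log M>7$, at most $\log_2E$ other values of $i$ remain. The total number of successful iterations is thus at most

$$D(4d\lambda\log M+1)+2D(2d+1)\log_2E+1\le5\,dD\,(\lambda\log M+\log_2E).$$

On the other hand, by Proposition 5 their expected number is at least

$$\frac12\sum_{k\ge0}\mathbb P(k<k_\varepsilon)=\frac12\,\mathbb E\,k_\varepsilon.$$

Comparing the two bounds gives (16). ∎

## 6 Conclusion

The two exponents behind the Newton theory of [7] behave differently. For Lipschitz functions of fixed piecewise degree $d$, the pointwise exponent in (3) may decrease exponentially with the dimension. The directional exponent in (4) is always at least $1/(d-1)$, and at regular solutions sampling the linearization point turns it into an order of convergence.

We have shown that this exponent is optimal and that the order of the sampled method is exact. We do not claim that this order is the best among all algorithms, or that the factor $dD$ in (16) is optimal. The bound (16) also counts iterations only, and the cost of each one depends on $F$. It would be interesting to obtain a comparable bound for a deterministic method that evaluates one Jacobian per iteration.
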